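# Minimax Inference on Spatial Dependence in Sparse Gaussian Regression: A Clipped Generalized Moments Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the autoregressive parameter of the Gaussian spatial error and spatial lag models when at most $q$ of $p$ regressors are relevant, $q$ is known, and risk is measured at the least favourable design. For every weights matrix, we bracket the finite sample minimax power for testing two parameter values. Each bound is the power in a model with no regressors whose log spectrum has been clipped at both ends. The clipped mass is $(2+o(1))\,q\log p$ in both bounds if $q$ and the relevant condition number are $p^{o(1)}$.

For stable and identified weights, a clipped generalized moments estimator attains the minimax rate if $q\le p^{1/2-\epsilon}$, and the exact minimax confidence radius if $q=p^{o(1)}$. In the former range, provided consistent estimation is possible, efficient estimation is possible if and only if the $(q\log p)^2$ largest eigenvalues of the score matrix carry a vanishing share of the Fisher information. In the lag model the estimator also requires $\log n=o(q\log p)$.

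The procedures use best subset fits. In the error model, LASSO residuals suffice for the rate and for efficiency under a compatibility condition.

## 1 Introduction

Spatial data now often come with more candidate covariates than can be included in one regression. The strength of spatial dependence must then be inferred from what variable selection leaves behind. This is delicate, because many small omitted effects of spatially smooth regressors can look exactly like autocorrelated errors.

Cai, Bhattacharjee, Calantone and Maiti (2019), henceforth CBCM, proposed the generalized moments LASSO (GMLASSO) for this setting. It estimates the autoregressive parameter $\rho$ as in Kelejian and Prucha (1999), and applies the LASSO to the filtered data. The first stage assumes residuals that are as accurate as those from a finite dimensional, root-$n$ consistent fit. No such residuals are constructed for $p>n$. CBCM ask under what assumptions $\rho$ can be updated efficiently after selection, and they leave the spatial lag model open.

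In this paper, we determine how much information about $\rho$ survives selection in both models. Errors are Gaussian, a sparsity bound $q$ is known, and we take the worst case over designs. Write $k=q\log p$. There are three main results.

1. **Testing.** For any weights matrix, selection acts like clipping the spectrum of the testing problem. The clipped mass is $(2+o(1))k$ at each end when $q$ and the condition number are $p^{o(1)}$ (Theorem 1).
2. **Estimation.** For stable and identified weights and $q\le p^{1/2-\epsilon}$, the minimax rate is $1/\|M\|_{(k)}$, for an explicit norm of the weights matrix $M$. When $q=p^{o(1)}$, we also obtain the exact constant (Theorems 2 and 3).
3. **Efficiency.** Under the conditions for the rate, and when the rate tends to zero, we give a necessary and sufficient spectral condition for efficient estimation (Theorem 4).

In the lag model, the last two results need $\log n=o(k)$. We also exhibit a network on which the Kelejian–Prucha estimator based on LASSO residuals is inconsistent, however often it is iterated. On the same network and with the same residuals, our estimator is efficient.

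Section 2 reviews related work and Section 3 defines the estimator. Section 4 gives the finite sample theory and Section 5 the asymptotics. Section 6 contains examples and Section 7 concludes. All proofs are in the Appendix.

## 2 Literature

With a fixed set of regressors, estimation of $\rho$ is well understood (Kelejian and Prucha, 1999; Lee, 2004). So are optimal invariant tests (King, 1980; Preinerstorfer and Pötscher, 2017). Gupta and Robinson (2015) allow the dimension to grow slowly, and Martellosio and Hillier (2020) adjust the likelihood for many regressors with $p<n$. For $p>n$, Nobari and Gibberd (2024) give upper bounds for a feasible GLS-LASSO with autoregressive time series errors. We know of no earlier minimax theory for a spatial parameter in the presence of a sparse regression.

The closest results concern independent errors. Fan, Guo and Hao (2012) show how selection biases the residual variance. Verzelen and Gassiat (2018) and Cai and Guo (2017) find terms of order $q\log p/n$ in the minimax rates for explained variance and for confidence intervals. We recover this order for contiguity-type weights. For general weights the answer depends on the whole spectrum.

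Several of our tools are borrowed. Huber (1965, 1968) showed that clipped likelihood ratios are minimax under contamination, and we use his criterion for confidence limits. Here the clipping acts on eigenvalues, and its amount is set by the number of candidate models. The trade-off between variance and worst case bias follows Donoho (1994). Our pilot estimator is a tournament of tests (Birgé, 1983), followed by Le Cam's rounding device.

The lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993), with the moment argument of Hayashi (2006). Its block design comes from sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014). The main new step is to show that two separately fitted residual sums of squares match this lower bound.

## 3 A clipped generalized moments (CGM) estimator

Let $M$ be a known $n\times n$ weights matrix and $S(r)=I-rM$. We consider

$$Y=X\beta+u,\quad u=\rho Mu+\varepsilon\qquad\text{(error model)},$$

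$$Y=\rho MY+X\beta+\varepsilon\qquad\text{(lag model)}.$$

In both cases $Y=\mu+u$ with $u=S(\rho)^{-1}\varepsilon$. The mean $\mu$ is $X\beta$ or $S(\rho)^{-1}X\beta$, respectively. All objects may depend on $n$.

**Assumption 1.** $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$ unknown. The $n\times p$ matrix $X$ is nonrandom. The vector $\beta$ has at most $q$ nonzero elements, where $q\ge1$ is known and $p\ge\max(8,2q)$.

**Assumption 2.** $M\neq0$ has zero diagonal, and $\rho\in R=[-a,a]$. Further, $\|M\|\le B$ and $\|S(r)^{-1}\|\le B$ for all $r\in R$. The constants $a,B>0$ do not depend on $n$.

Here $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the sum of singular values. The norm bounds follow from uniform bounds on row and column sums. Assumption 2 is not used in Section 4.

Put $G(r)=MS(r)^{-1}$ and

$$H(r)=G(r)+G(r)'-\tfrac2n\operatorname{tr}G(r)\,I,\qquad V(t,r)=S(t)S(r)^{-1}\{S(t)S(r)^{-1}\}'.$$

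The filtered error $S(t)u/\sigma$ has covariance $V(t,\rho)$. We call $H(\rho)$ the score matrix. Without regressors, and with $\sigma$ unknown, the Fisher information for $\rho$ is $\|H(\rho)\|_F^2/2$.

With $k=q\log p$, define

$$|Q|_k=\max(\|Q\|_F,\,k\|Q\|),\qquad \|A\|_{(k)}=\max_{|Q|_k\le1}\operatorname{tr}(Q'A),\qquad m=\|M\|_{(k)}.$$

If $s_1\ge s_2\ge\cdots$ are the singular values of $M$, the formula of Holmstedt (1970) gives

$$m\asymp \frac1k\sum_{i\le k^2}s_i+\Big(\sum_{i>k^2}s_i^2\Big)^{1/2}.$$

For estimation we need identification in this norm.

**Condition 1.** For a constant $\kappa>0$ and all $t,r\in R$,
$$\inf_c\|V(t,r)-cI\|_{(k)}\ge\kappa|r-t|\,m.$$

**Proposition 1.** *Under Assumption 2, Condition 1 holds in each of the following cases.*

*(a) $M=D^{-1}W$, where $W$ is symmetric and $D$ is positive diagonal with bounded condition number.*

*(b) The Kelejian–Prucha matrix $\Gamma_n$ at $\sigma=1$ satisfies $\lambda_{\min}(\Gamma_n'\Gamma_n)\ge\lambda_*>0$ uniformly over $\rho\in R$, as in Assumption 5 of CBCM. In this case $m\asymp\min(\sqrt n,n/k)$.*

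Case (a) covers all symmetric weights, however dense. It also covers their row-standardized versions when the row sums are positive and comparable.

**Clipping.** Let $\ell\in\mathbb R^n$ have mean $\bar\ell$, and let $K>0$. If $\sum_i(\ell_i-\bar\ell)_+>K$, there are unique levels $c_-<\bar\ell<c_+$ with

$$\sum_i(\ell_i-c_+)_+=\sum_i(c_--\ell_i)_+=K.$$

We then set $C_K(\ell)_i=\min\{\max(\ell_i,c_-),c_+\}$. Otherwise $C_K(\ell)$ is the constant vector $\bar\ell$. We also set $C_0(\ell)=\ell$. In every case the mean is preserved and

$$C_K(\ell)=\ell-b+b',\qquad b,b'\ge0,\qquad \textstyle\sum_i b_i=\sum_i b_i'\le K.\tag{3.1}$$

On a symmetric matrix, $C_K$ acts on the eigenvalues.

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. On the space $\mathcal T$ of symmetric matrices with zero trace, consider the norm

$$\nu_k(Q)=\sqrt2\,z\|Q\|_F+k\{\lambda_{\max}(Q)-\lambda_{\min}(Q)\}$$

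and its dual $\nu_k^*(A)=\max_{0\ne Q\in\mathcal T}\operatorname{tr}(QA)/\nu_k(Q)$. The two terms of $\nu_k$ will be the sampling error and the selection bias of a quadratic moment.

**Lemma 1.** *Let $0\ne A\in\mathcal T$ and $k>0$. Then $\delta=1/\nu_k^*(A)$ is the unique positive root of $\|C_k(\delta A)\|_F=\sqrt2\,z$, and $Q=C_k(\delta A)$ attains the maximum. Moreover $\nu_k^*(A)\asymp\|A\|_{(k)}$, with constants depending only on $\alpha$.*

Define $\delta_n(r;k)=1/\nu_k^*(H(r))$. Let $Q(r)$ be the multiple of $C_k\{\delta_n(r;k)H(r)\}$ for which

$$\operatorname{tr}\{Q(r)H(r)\}=1,\qquad \nu_k(Q(r))=\delta_n(r;k).\tag{3.2}$$

**Sample moments.** Let $\mathcal M$ be the set of possible means. It is $\{Xb:\|b\|_0\le q\}$ in the error model, and $\{S(r)^{-1}Xb:\|b\|_0\le q,\ r\in R\}$ in the lag model. For symmetric $Q$ with positive and negative parts $Q_+$ and $Q_-$, put

$$F_t(Q_\pm)=\inf_{\mu'\in\mathcal M}\|Q_\pm^{1/2}S(t)(Y-\mu')\|^2,\qquad T_t(Q)=F_t(Q_+)-F_t(Q_-).\tag{3.3}$$

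The two parts are fitted separately. In the error model there is a cheaper alternative, based on a preliminary estimator $\tilde\beta$:

$$T_t(Q)=(Y-X\tilde\beta)'S(t)'QS(t)(Y-X\tilde\beta).\tag{3.4}$$

**Assumption 3** (used only with (3.4)). For a constant $B'$, with probability tending to one,
$$\|X(\tilde\beta-\beta)\|^2\le B'\sigma^2k,\qquad \max_j\|X_j\|\cdot\|\tilde\beta-\beta\|_1\le B'\sigma q\sqrt{\log p}.$$

Under Assumptions 1 and 2, the ordinary LASSO satisfies Assumption 3 if the columns are normalized, the compatibility condition holds, and the penalty is a large constant times $\sigma\sqrt{\log p/n}$. See Bühlmann and van de Geer (2011, Theorem 6.1).

**Step 1.** Take a grid in $R$ with spacing $1/m$. For grid points $t<r$, let $d_{tr}=\inf_c\|V(t,r)-cI\|_{(k)}$. By duality, there is $Q_{tr}\in\mathcal T$ with $|Q_{tr}|_k\le1$ and $\operatorname{tr}\{Q_{tr}V(t,r)\}=d_{tr}$. We say that $r$ beats $t$ if

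$$U_{tr}=T_t(Q_{tr})-d_{tr}\,T_r(I)/(2n)>0,$$

and that $t$ beats $r$ otherwise. The pilot $\tilde\rho$ is a grid point that minimizes the greatest distance to a point that beats it, taken as zero if there is none.

**Step 2.** Let $w=m^{-2/3}$. Round $\tilde\rho$ to a lattice with spacing $w$ and an independent uniform offset, and project the result onto $R$. Call this point $t$. With $Q=Q(t)$, the CGM estimator is

$$\hat\rho=t+\frac{T_t(Q)}{T_t(I)/n}+k\{\lambda_{\max}(Q)+\lambda_{\min}(Q)\}.$$

If the denominator vanishes, we set $\hat\rho=t$.

## 4 Finite sample properties for arbitrary weights

Consider testing $H_0:\rho=\rho_0$ against $H_1:\rho=\rho_1$, with $\beta$ and $\sigma$ unknown. For a given design, take the largest power that a level $\alpha$ test can guarantee over all $(\beta,\sigma)$. Let $\Pi_\alpha$ be the infimum of this quantity over all $n\times p$ designs.

Write $V(\rho_0,\rho_1)=O\operatorname{diag}(e^{\ell})O'$ with $O$ orthogonal, and put $y=O'S(\rho_0)Y$. The covariance of $y$ is $\sigma^2I$ under $H_0$ and $\sigma^2\operatorname{diag}(e^\ell)$ under $H_1$. Its mean under $H_j$ lies in a known union $\mathcal M_j$ of at most $p^q$ subspaces, each of dimension at most $q$.

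Without regressors the solution is classical (King, 1980). Let $Z_i$ be independent standard normal variables. For nonconstant $\ell$, choose $c\in(\min\ell,\max\ell)$ and define $\pi_\alpha(\ell)$ by

$$P\Big\{\sum_i(1-e^{c-\ell_i})Z_i^2>0\Big\}=\alpha,\qquad \pi_\alpha(\ell)=P\Big\{\sum_i(e^{\ell_i-c}-1)Z_i^2>0\Big\}.\tag{4.1}$$

This is the Neyman–Pearson power for $N(0,I)$ against $N(0,\operatorname{diag}e^{\ell-c})$, and the test is scale invariant. For constant $\ell$, set $\pi_\alpha(\ell)=\alpha$.

**Theorem 1.** *Let Assumption 1 hold in either model. Let $M$ be any matrix for which $S(\rho_0)$ and $S(\rho_1)$ are invertible. For $0<\eta<\alpha$ and $\omega=\max\ell-\min\ell$, put*

$$K^+=\frac{2q\log p+q(\omega+\log\log p)+2\log(1/\eta)}{1-1/\log p},$$

$$K^-=\max_{0<\theta\le1}\frac{2q}{1+\theta}\Big[\log\Big\lfloor\frac p{2q}\Big\rfloor-\frac1\theta\log\frac q{2\theta\eta^2}\Big]_+.$$

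*Then*

$$\pi_{\alpha-\eta}\{C_{K^+}(\ell)\}-\eta\ \le\ \Pi_\alpha\ \le\ \pi_{\alpha+\eta}\{C_{K^-}(\ell)\}+\eta .$$

The left side is attained by an explicit test. Suppose $C_{K^+}(\ell)$ is nonconstant. Let $c$ be its constant in (4.1) at level $\alpha-\eta$, and let $\psi=C_{K^+}(\ell)-c$. The test rejects when $F_0>F_1$, where

$$F_0=\min_{x\in\mathcal M_0}\sum_{\psi_i>0}(1-e^{-\psi_i})(y_i-x_i)^2,\qquad F_1=\min_{x\in\mathcal M_1}\sum_{\psi_i<0}(1-e^{\psi_i})e^{c-\ell_i}(y_i-x_i)^2 .$$

To compare the two bounds, let $p\to\infty$ and $\eta=1/\log p$. Then $K^+=(2+o(1))k$ if $\omega=o(\log p)$, and $K^+=O(k)$ if $\omega=O(\log p)$. The latter allows $\|M\|$ and $\|S(\rho_j)^{-1}\|$ to grow polynomially in $p$, as with dominant units or near unit roots.

For the other bound, fix $\epsilon>0$ and define

$$k'=\epsilon k\ \text{ if } q\le p^{1/2-\epsilon},\qquad\text{or}\qquad k'=k\ \text{ if }\log q=o(\log p).\tag{4.2}$$

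Take $\theta=1$ in the first case, and $\theta^2=(\log q+\log\log p)/\log p$ in the second. In both cases,

$$(2-o(1))k'\le K^-\le 2k.\tag{4.3}$$

The proof uses no property of the two covariance matrices beyond positive definiteness. Theorem 1 therefore applies equally to tests for serial correlation, heteroscedasticity or random effects.

## 5 Asymptotics for large $p$ and $q$

Throughout this section, Assumptions 1 and 2 hold and $p\to\infty$. The sparsity $q$ may be fixed or growing. In the lag model we also assume $\log n=o(k)$.

### 5.1 Parameter consistency and the minimax radius

**Theorem 2.** *Suppose Condition 1 holds and $m\to\infty$.*

*(a) With the moments (3.3), $\hat\rho-\rho=O_p(1/m)$ uniformly over $X,\beta,\sigma$ and $\rho\in R$. For every fixed $\gamma>1$ and either sign,*
$$\limsup_n\ \sup_{X,\beta,\sigma,\rho}P\{\pm(\hat\rho-\rho)>\gamma\,\delta_n(\rho;k)\}\le\alpha .$$
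*Moreover, $\delta_n(\rho;k)\asymp1/m$.*

*(b) In the error model with the moments (3.4), $\hat\rho-\rho=O_p(1/m)$ along every sequence that satisfies Assumption 3.*

Part (a) places no condition on the design or on the size of the coefficients. The next result shows that it cannot be improved.

**Theorem 3.** *Suppose one of the cases in (4.2) holds.*

*(a) Suppose Condition 1 holds and $m\to\infty$. Fix $\rho\in(-a,a)$ and $\gamma\in(0,1)$, and let $0<d_n\le\gamma\,\delta_n(\rho;k')$. There are designs for which every estimator $\bar\rho$ satisfies*
$$\liminf_n\Big[\sup_{\beta,\sigma}P_{\rho-d_n}(\bar\rho\ge\rho)+\sup_{\beta,\sigma}P_{\rho+d_n}(\bar\rho\le\rho)\Big]\ge2\{1-\Phi(\gamma z)\}>2\alpha .$$
*In the error model, these designs can be chosen to satisfy the compatibility condition.*

*(b) If $m$ does not tend to infinity, no estimator of $\rho$ is uniformly consistent.*

Since $\nu_{k'}\ge(k'/k)\nu_k$, we have $\delta_n(\rho;k')\ge(k'/k)\,\delta_n(\rho;k)$. Hence $1/m$ is the minimax rate when $q\le p^{1/2-\epsilon}$. When $\log q=o(\log p)$, the two theorems meet. In that case $\delta_n(\rho;k)$ is, to first order, the smallest radius at which both one-sided error probabilities can be held to $\alpha$.

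### 5.2 Efficiency

Fix $\rho\in(-a,a)$. We call $\bar\rho$ *efficient at $\rho$* if

$$\|H(\rho)\|_F\,(\bar\rho-\rho_n)/\sqrt2\ \to_D\ N(0,1)$$

along every sequence of designs and parameters whose true value satisfies $\rho_n=\rho+O(1/\|H(\rho)\|_F)$. This is the information bound for the model without regressors.

**Theorem 4.** *Suppose Condition 1 holds, $m\to\infty$ and $q\le p^{1/2-\epsilon}$. Order the eigenvalues of $H(\rho)$ so that $|h_1|\ge|h_2|\ge\cdots$. The following statements are equivalent.*

*(i) Some estimator is efficient at $\rho$.*

*(ii) The CGM estimator with the moments (3.3) is efficient at $\rho$.*

*(iii) $\sum_{i\le\lceil k^2\rceil}h_i^2\big/\sum_{i\le n}h_i^2\to0$.*

*Under (iii), the version with the moments (3.4) has the same limit along sequences that satisfy Assumption 3.*

This answers the efficiency question of CBCM in the minimax sense. Projecting out $q$ known regressors costs at most $q$ directions. When the regressors must be selected, the relevant number of directions is $(q\log p)^2$.

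## 6 Examples

**Contiguity-type weights.** In case (b) of Proposition 1, the rate is
$$1/m\asymp n^{-1/2}+q\log p/n.$$
Here $\|H(\rho)\|_F^2\asymp n$, so condition (iii) holds exactly when $q\log p=o(\sqrt n)$.

Beyond this point the constant has a simple form. Lemma 1 requires $C_k(\delta_nH)\ne0$, and the centred matrix $\operatorname{sign}(H)$ is a feasible choice of $Q$. These two facts give

$$\frac{2k}{\|H(\rho)\|_*}\le\delta_n(\rho;k)\le\frac{2k+z\sqrt{2n}}{\|H(\rho)\|_*}.$$

For the circular weights in the simulations of CBCM, $\|H(0)\|_*\sim4n/\pi$. Hence $\delta_n(0;k)\sim\pi q\log p/(2n)$ when $\sqrt n\ll k\ll n$.

**Group weights.** Suppose there are $L$ groups of equal size $g\ge2$, and each unit gives equal weight to the others in its group. Then $M=\frac g{g-1}(P-I/g)$, where $P$ projects onto group means. Clipping only rescales this matrix, so Lemma 1 gives

$$1/m\asymp L^{-1/2}+q\log p/L.$$

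For $a<1$ and $q\le p^{1/2-\epsilon}$, uniform consistency therefore requires many more groups than $q\log p$, however large the groups are.

**Dense networks.** Here the choice of moments decides whether the estimator is consistent.

**Proposition 2.** *Consider the error model under Assumption 1, with $p=n\to\infty$ and $a<1$. Let $M$ be symmetric with zero diagonal, with $\|M\|=1$ an eigenvalue and $\|M\|_F^2=o(k)$. Put $\lambda=32\sigma(1-a)^{-1}\sqrt{\log p/n}$. There are a design with $X'X=nI$ and a vector $\beta$ such that the following holds for every $\rho\in R$.*

*With probability tending to one, the minimizer of $\|S(r)(Y-Xb)\|^2/n+\lambda\|b\|_1$ is zero for all $r\in R$. The Kelejian–Prucha estimator over $R$, computed from the resulting residuals, converges in probability to $a$.*

Iterating the two stages of the GMLASSO thus reproduces the same wrong limit.

For an instance, take the point–plane incidence graph of three-dimensional projective space over a field of order $g\to\infty$. It has $n\sim2g^3$ vertices and degree $d=g^2+g+1$. Its eigenvalues are $\pm d$, once each, and $\pm g$. Let $M$ be the adjacency matrix divided by $d$, and let $q=g$.

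Then $\|M\|_F^2\sim2g=o(k)$, so Proposition 2 applies. On the other hand, $k^2=o(n)$ and $m\asymp\sqrt g$. The matrix $H(\rho)$ has two bounded eigenvalues, and the others have modulus $(2+o(1))/g$. The ratio in (iii) is therefore $O(\log^2g/g)$. By Theorem 4, the CGM estimator built from the same LASSO residuals is efficient.

## 7 Conclusion

For inference on spatial dependence under Gaussian errors, the worst case effect of a sparse regression is to clip the spectrum of the problem. Under the stated conditions, this one operation gives the minimax test, the minimax rate, the exact confidence radius and the boundary of efficient estimation.

The results have limits. The lower bounds concern least favourable designs, and a particular design may be easier, notably in the lag model with strong instruments. The exact constant requires $q=p^{o(1)}$ and best subset fits. We have not treated adaptation to unknown $q$, or sharp bounds when $q$ is of order $\sqrt p$ or larger.

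## Appendix: Proofs

Positive constants $C$ and $c_0$ may change between lines. They depend only on $\alpha$, $\epsilon$ and the constants in the assumptions. Uniform statements are proved along arbitrary sequences of designs and parameters.

### A.1 Preliminaries

The norm $\|\cdot\|_{(k)}$ is unitarily invariant, so $\|A_1AA_2\|_{(k)}\le\|A_1\|\,\|A\|_{(k)}\|A_2\|$. Also $|\operatorname{tr}A|\le|I|_k\|A\|_{(k)}$ and $\|I\|_{(k)}\le n/|I|_k$. Hence removing the trace from a matrix at most doubles its norm, and

$$m\le Bn/|I|_k=B\min(\sqrt n,n/k).\tag{A.1}$$

We have $S(t)S(r)^{-1}=I+(r-t)G(r)$ and $G(r)-G(r')=(r-r')G(r)G(r')$. Under Assumption 2, $V(t,r)$ and its inverse are therefore bounded, $\|V(t,r)-I\|\le C|r-t|$, and

$$\|V(t,r)-V(t,r')\|_{(k)}+\|H(r)-H(r')\|_{(k)}\le C|r-r'|\,m,\tag{A.2}$$

$$\|V(t,r)-I-(r-t)\{G(t)+G(t)'\}\|_{(k)}\le C(r-t)^2m.\tag{A.3}$$

Letting $r\to t$ in Condition 1 gives

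$$\kappa m\le\|H(t)\|_{(k)}\le Cm.\tag{A.4}$$

**Proof of Lemma 1.** The function $\delta\mapsto\|C_k(\delta A)\|_F$ is continuous, vanishes near zero and is unbounded. So a root $\delta$ exists. Put $Q_0=C_k(\delta A)$.

Then $\delta A=Q_0+B_+-B_-$, where $B_\pm$ are positive semidefinite with trace $k$. They are supported on the top and bottom eigenspaces of $Q_0$, respectively. For $Q\in\mathcal T$,

$$\delta\operatorname{tr}(QA)\le\sqrt2\,z\|Q\|_F+k\lambda_{\max}(Q)-k\lambda_{\min}(Q)=\nu_k(Q),$$

with equality at $Q_0$. Thus $\delta=1/\nu_k^*(A)$, which also proves uniqueness.

Finally, $\nu_k\asymp|\cdot|_k$ on $\mathcal T$. Symmetrizing a matrix $Q$ and removing its trace preserves $\operatorname{tr}(Q'A)$ and at most doubles $|Q|_k$. So the dual norms are equivalent. ∎

**Proof of Proposition 1.** (a) For a vector $v$, write $[v]=\inf_c\|\operatorname{diag}(v)-cI\|_{(k)}$. This function is convex and permutation invariant, so it respects majorization. The infimum can be restricted to $[\min v,\max v]$. Consequently $[f(v)]\le\operatorname{Lip}(f)[v]$ for any $f$ that is Lipschitz on this interval.

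The eigenvalues $\lambda_i$ of $M$ are those of the symmetric matrix $D^{1/2}MD^{-1/2}$. Since $S(r)$ is invertible throughout $R$, we have $1-r\lambda_i>0$. The matrix $S(t)S(r)^{-1}$ has eigenvalues $\tau_i=(1-t\lambda_i)/(1-r\lambda_i)$. Its singular values $\varsigma_i$ lie in $[1/C,C]$.

By Weyl's theorem, $\log\varsigma$ majorizes $\log\tau$. On $[\min\lambda,\max\lambda]$, the derivative of $\log\{(1-t\lambda)/(1-r\lambda)\}$ has constant sign and modulus at least $c_0|r-t|$. Therefore

$$[\varsigma^2]\ge c_0[\log\varsigma]\ge c_0[\log\tau]\ge c_0|r-t|\,[\lambda].$$

The left side is the infimum in Condition 1. Since $\sum_i\lambda_i=0$, we have $[\lambda]\ge\frac12\|D^{1/2}MD^{-1/2}\|_{(k)}\ge c_0m$.

(b) Let $r$ be the true value. The Kelejian–Prucha moment vector $\Gamma_n(t,t^2,c)'-\gamma_n$ has components $-n^{-1}\operatorname{tr}[A\{V(t,r)-cI\}]$, for $A=I$, $M'M$ and $M$. It vanishes at $(r,r^2,1)$, so its length is at least $\sqrt{\lambda_*}|r-t|$.

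Each of the three matrices satisfies $|A|_k\le C|I|_k$. Hence $\|V(t,r)-cI\|_{(k)}\ge c_0|r-t|\,n/|I|_k$. Both claims now follow from (A.1) and (A.2). The same argument with $k=1$ gives $\|H(t)\|_F\asymp\sqrt n$. ∎

### A.2 Proof of Theorem 1

The first lemma limits how much noise a search over models can fit.

**Lemma 2.** *Let $\zeta_i=\sqrt{v_i}Z_i$ and $\bar v=\max(1,\max_iv_i)$. Let $\mathcal A$ be a union of at most $N$ affine subspaces of dimension at most $d$. For $\tau,\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\operatorname{dist}^2(\zeta,\mathcal A)\ge\sum_i\min(v_i,1)Z_i^2+\sum_i\log\max(v_i,1)-\frac1\tau\Big\{2\log\frac N\eta+d\log\frac{\bar v}{1-\tau}\Big\}.$$

*Proof.* Put $D=\operatorname{diag}(v_i)$ and $D_1=\operatorname{diag}\{\min(v_i,1)\}$. Consider one affine subspace. Let $x$ be a point in it and $P$ the projection onto its direction. Define

$$f(Z)=Z'D_1Z-\|(I-P)(D^{1/2}Z-x)\|^2.$$

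The quadratic function $\tau f(Z)-\|Z\|^2$ is nonpositive. Its quadratic part has matrix $-(J-\tau D^{1/2}PD^{1/2})$, where $J=I+\tau(D-D_1)$, and this matrix is negative definite. Completing the square gives

$$Ee^{\tau f/2}\le\det(J-\tau D^{1/2}PD^{1/2})^{-1/2}.$$

The determinant equals $\det J\cdot\det(I-\tau PDJ^{-1}P)$. Since $1-\tau+\tau v\ge v^\tau$, we have $\det J\ge\prod_i\max(v_i,1)^\tau$.

The entries of $\tau DJ^{-1}$ are at most $\tau\bar v/(1-\tau+\tau\bar v)$, and $P$ has rank at most $d$. So the second factor is at least $\{(1-\tau)/\bar v\}^d$. Markov's inequality and a union bound finish the proof. ∎

The second lemma shows that a sparse mean can imitate additional variance.

**Lemma 3.** *Let $D$ be positive diagonal, and let $b\ge0$ satisfy $\sum_ib_i\le K^-$. Put $N=\lfloor p/2q\rfloor$. There is a random $n\times qN$ matrix $\mathbf X$ with independent centred Gaussian columns, and an independent random $q$-sparse vector $\beta$, with the following property. Given $\mathbf X$, the law of $\mathbf X\beta+N(0,D)$ has expected total variation distance at most $\eta$ from $N(0,D\operatorname{diag}e^b)$.*

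*Proof.* If $K^-=0$, take $\mathbf X=0$. Otherwise let $\theta$ attain the maximum in $K^-$, and put $D_j=D\operatorname{diag}(e^{jb/q})$.

For $j=1,\dots,q$, let the block $\mathbf X_j$ consist of $N$ independent columns $X_{jl}\sim N(0,D_j-D_{j-1})$. Let $\beta$ select one uniformly chosen column $I_j$ from each block, with coefficient one. Let $W_0\sim N(0,D)$ and $W_j=W_{j-1}+X_{jI_j}$. Unconditionally, $W_j\sim N(0,D_j)$.

The expected Kullback–Leibler divergence between the two laws in the lemma is the mutual information $\mathcal I(\mathbf X;W_q)$. By the chain rule,

$$\mathcal I(\mathbf X;W_q)=\sum_j\mathcal I(\mathbf X_j;W_q\mid\mathbf X_{>j})\le\sum_j\mathcal I(\mathbf X_j;W_q,\mathbf X_{>j},I_{>j})=\sum_j\mathcal I(\mathbf X_j;W_j).$$

The last step holds because $(\mathbf X_{>j},I_{>j})$ determines $W_q-W_j$ and is independent of $(\mathbf X_j,W_j)$.

Let $f(x,\cdot)$ be the density of $N(x,D_{j-1})$ relative to $N(0,D_j)$. By symmetry we may take $I_j=1$. For $l\neq1$, the conditional mean of $f(X_{jl},W_j)$ given $(X_{j1},W_j)$ is one. Jensen's inequality and $\log(1+x)\le x^\theta/\theta$ give

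$$\mathcal I(\mathbf X_j;W_j)=E\log\frac1N\sum_lf(X_{jl},W_j)\le E\log\Big\{1+\frac{f(X_{j1},W_j)}N\Big\}\le\frac{Ef(X_{j1},W_j)^\theta}{\theta N^\theta}.$$

The last expectation factors over coordinates. In coordinate $i$, the standardized values $U$ of $W_j$ and $U'$ of $W_{j-1}$ have correlation $\varrho=e^{-b_i/2q}$. The corresponding factor of $f$ is $\varrho^{-1}e^{(U^2-U'^2)/2}$.

The exponent has the law of $\sqrt{1-\varrho^2}\,Z_1Z_2$. So the $\theta$-th moment of this factor is

$$\varrho^{-\theta}(1-\theta^2+\theta^2\varrho^2)^{-1/2}\le\varrho^{-\theta-\theta^2}.$$

It follows that

$$\mathcal I(\mathbf X;W_q)\le\frac q\theta N^{-\theta}\exp\Big\{\frac{\theta(1+\theta)K^-}{2q}\Big\}=2\eta^2.$$

Pinsker's and Jensen's inequalities complete the proof. ∎

**The left inequality.** If $C_{K^+}(\ell)$ is constant, a randomized test suffices. Otherwise consider the test $F_0>F_1$, and note that $c_-<c<c_+$. The sets $\mathcal M_j$ are cones, so the test is scale invariant and we may normalize $\sigma$ under each hypothesis.

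Under $H_1$, take $\sigma^2=e^{-c}$. The noise in $y_i$ is then $e^{(\ell_i-c)/2}Z_i$. Inserting the true mean gives

$$F_1\le\sum_{\psi_i<0}(1-e^{\psi_i})Z_i^2.$$

Put $\vartheta=e^{c_+-c}-1$. Then $F_0/\vartheta$ is a squared distance as in Lemma 2, on the coordinates with $\psi_i>0$. Here $N=p^q$, $d=q$ and

$$v_i=\vartheta^{-1}(e^{\psi_i}-1)\,e^{(\ell_i-c_+)_+}.$$

These values satisfy $\vartheta\min(v_i,1)=e^{\psi_i}-1$, $\sum_i\log\max(v_i,1)=K^+$ and $\bar v\le e^\omega$. With $\tau=1-1/\log p$, the term subtracted in Lemma 2 is at most $K^+$. Thus, with probability at least $1-\eta$,

$$F_0-F_1\ge\sum_i(e^{\psi_i}-1)Z_i^2.$$

By (4.1), the power is at least $\pi_{\alpha-\eta}\{C_{K^+}(\ell)\}-\eta$.

Under $H_0$, take $\sigma=1$. Then $F_0\le\sum_{\psi_i>0}(1-e^{-\psi_i})Z_i^2$. Apply Lemma 2 to $F_1/\vartheta$, now with

$$\vartheta=e^{c-c_-}-1,\qquad v_i=\vartheta^{-1}(e^{-\psi_i}-1)\,e^{(c_--\ell_i)_+}.$$

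With probability at least $1-\eta$, we obtain $F_0-F_1\le\sum_i(1-e^{-\psi_i})Z_i^2$. The size is therefore at most $(\alpha-\eta)+\eta=\alpha$.

**The right inequality.** Take $b,b'$ from (3.1) with $K=K^-$. Apply Lemma 3 to $(I,b)$ and to $(\operatorname{diag}e^\ell,b')$. In each case, fix a realization with distance at most $\eta$.

Under $H_j$, the mean of $y$ is $A_jX\beta$ for a known invertible matrix $A_j$. Multiply the two realizations by $A_0^{-1}$ and $A_1^{-1}$ respectively, and place them side by side in $X$. Fill any remaining columns arbitrarily.

Under $H_0$, let the random $\beta$ use the first set of columns. Under $H_1$, let it use the second, and multiply $(\beta,\sigma)$ by $e^{-c/2}$. For any $c$, the two hypotheses then contain mixtures within $\eta$ of

$$N(0,\operatorname{diag}e^{b})\qquad\text{and}\qquad N(0,\operatorname{diag}e^{\,b+C_{K^-}(\ell)-c}).\tag{A.5}$$

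A level $\alpha$ test rejects with probability at most $\alpha+\eta$ under the first law. Choose $c$ as in (4.1) for $C_{K^-}(\ell)$ at level $\alpha+\eta$, or $c=\bar\ell$ if that vector is constant. By the Neyman–Pearson lemma, the test rejects with probability at most $\pi_{\alpha+\eta}\{C_{K^-}(\ell)\}$ under the second law. Its power against the mixture is at most $\eta$ larger. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *For nonrandom $t\in R$ and symmetric $Q$, put $\xi=S(t)u/\sigma$, $V=V(t,\rho)$ and $e=T_t(Q)/\sigma^2-\xi'Q\xi$.*

*(i) There is an event $\mathcal E$, not depending on $(t,Q)$, such that $P(\mathcal E)\to1$ and $E(e^21_{\mathcal E})\le Ck^2\|Q\|^2$.*

*(ii) For the moments (3.3), with probability tending to one,*
$$-(2+o(1))k\|V\|\,\|Q_+\|\le e\le(2+o(1))k\|V\|\,\|Q_-\|.$$

*Proof.* For (3.4), let $\mathcal E$ be the event in Assumption 3, and put $A=S(t)'QS(t)$. Then

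$$\sigma^2|e|\le2\|X'Au\|_\infty\|\tilde\beta-\beta\|_1+\|A\|\,\|X(\tilde\beta-\beta)\|^2.$$

Claim (i) follows because $E\|X'Au\|_\infty^2\le C\sigma^2\|Q\|^2\max_j\|X_j\|^2\log p$.

For (3.3), it suffices to treat a nonzero positive semidefinite $Q$. Put $A=Q^{1/2}S(t)/(\sigma\sqrt{\|Q\|\|V\|})$, $\zeta=Au$ and $\mathcal A=A(\mathcal M-\mu)$. The covariance of $\zeta$ is at most $I$, and $0\in\mathcal A$. Hence

$$e=-\|Q\|\,\|V\|\,\Xi,\qquad\Xi=\|\zeta\|^2-\operatorname{dist}^2(\zeta,\mathcal A)\ge0.$$

We claim that, for every $\eta\in(0,1)$, with probability at least $1-\eta$,

$$\Xi\le(2+o(1))k+4\log(1/\eta)+\|\zeta\|^2/n,\tag{A.6}$$

where the $o(1)$ term does not depend on $\eta$. Integrating this bound gives (i), with $\mathcal E$ the whole space. Taking $\eta=1/\log p$ gives (ii).

In the error model, rotate $\zeta$ to independent coordinates. Then (A.6) is Lemma 2 with all $v_i\le1$ and $\tau=1-1/\log p$.

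In the lag model, fix a support $J$ of size $q$. The corresponding part of $\mathcal A$ lies in the union over $r\in R$ of the column spaces of

$$W(r)=\det S(r)\cdot A\,[\,S(r)^{-1}X_J,\ \mu\,].$$

The entries of $W(r)$ are polynomials of degree at most $n$. Choose a maximal set $W_0(r)$ of columns that are independent for generic $r$. Apart from at most $2n^2$ values of $r$, the projection onto the column space is $P(r)=W_0(W_0'W_0)^{-1}W_0'$.

The entries of $P(r)$ are bounded rational functions of degree at most $2n^2$, so each has total variation $O(n^2)$. The curve $P(r)$ therefore has length $O(n^4)$ in operator norm. Including the exceptional values, there are $O(n^5)$ projections of rank at most $q+1$ that approximate every projection in the family to within $1/n$.

Collecting these over all supports gives $O(n^5p^q)$ projections $P_l$ such that $\Xi\le\max_l\|P_l\zeta\|^2+\|\zeta\|^2/n$. Lemma 2 now gives (A.6), because $\log n=o(k)$. ∎

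Since $\operatorname{Var}(\xi'Q\xi)\le C\|Q\|_F^2$, Lemma 4(i) yields

$$E\big[1_{\mathcal E}\{T_t(Q)/\sigma^2-\operatorname{tr}QV(t,\rho)\}^2\big]\le C|Q|_k^2.\tag{A.7}$$

**The pilot.** We have $d_{tr}\le Cm$. By (A.1) and (A.7), $U_{tr}/\sigma^2$ has bounded mean square deviation on $\mathcal E$ from

$$\bar U_{tr}=\operatorname{tr}\{Q_{tr}V(t,\rho)\}-d_{tr}\operatorname{tr}V(r,\rho)/(2n).$$

If $|\rho-t|\le1/m$, then (A.2) and $\operatorname{tr}Q_{tr}=0$ give $\bar U_{tr}\le C-c_0d_{tr}$. If $|\rho-r|\le1/m$, then (A.2) and $\operatorname{tr}V(r,\rho)/n=1+O(1/m)$ give $\bar U_{tr}\ge d_{tr}/2-C$.

Let $t_0$ be the grid point nearest to $\rho$. For a point $j$ steps away, Condition 1 gives $d_{tr}\ge\kappa j$. By Chebyshev's inequality, for large $j$, the probability that $\mathcal E$ occurs and this point beats $t_0$ is at most $C/j^2$.

Thus, with probability at least $1-C/J-o(1)$, no point $J$ or more steps away beats $t_0$. By minimality, the same is then true of $\tilde\rho$. Either $\tilde\rho=t_0$ or one of the two beats the other, so $|\tilde\rho-t_0|<J/m$. Hence $\tilde\rho-\rho=O_p(1/m)$.

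**The update.** The probability that $\tilde\rho$ and $\rho$ round to different lattice points is at most $E\min(1,|\tilde\rho-\rho|/w)$, which tends to zero. We may therefore replace $t$ by the rounded and projected value of $\rho$, and condition on the offset. Now $t$ is nonrandom and $|t-\rho|\le w$.

By Lemma 1, (A.2) and (A.4),

$$\delta_n(t;k)\asymp1/m,\qquad\delta_n(t;k)/\delta_n(\rho;k)\to1.$$

In particular, $Q=Q(t)$ satisfies $|Q|_k\le C/m$. By (3.2) and (A.3), $E\xi'Q\xi=\rho-t+O(w^2)$.

By (A.7), $T_t(Q)/\sigma^2=O_p(w)$ and $T_t(I)/(n\sigma^2)=1+O_p(w)$. Since $w^2=o(1/m)$, we obtain

$$\hat\rho-\rho=\mathcal Z+\Delta+o_p(1/m),\qquad\mathcal Z=\xi'Q\xi-E\xi'Q\xi,\tag{A.8}$$

where $\Delta=e+k\{\lambda_{\max}(Q)+\lambda_{\min}(Q)\}=O_p(k\|Q\|)$. This proves the rate in both (a) and (b).

For the moments (3.3), Lemma 4(ii) and $\|V\|\to1$ give the sharper bound

$$|\Delta|\le k\{\lambda_{\max}(Q)-\lambda_{\min}(Q)\}+o_p(1/m).$$

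By (3.2), it remains to show that, for each $c_0>0$,

$$\limsup P(\pm\mathcal Z>\sqrt2\,z\|Q\|_F+c_0/m)\le\alpha.$$

We can write $\mathcal Z=\sum_i\lambda_i(Z_i^2-1)$, where $\sum_i\lambda_i^2=(1+o(1))\|Q\|_F^2$ and $\max_i|\lambda_i|\le C/(km)$. Along a subsequence with $m\|Q\|_F\to0$, the probability tends to zero by Chebyshev's inequality. Along a subsequence with $m\|Q\|_F$ bounded below, Lyapunov's theorem gives $\mathcal Z/(\sqrt2\|Q\|_F)\to_DN(0,1)$. The claim follows in both cases. ∎

### A.4 Proof of Theorem 3

Take $\eta=1/\log p$. For a pair $\rho_0,\rho_1\in R$, let $\mathcal L$ be $\log V(\rho_0,\rho_1)$ with its trace removed, and put $\gamma_n=\nu_{k'}^*(\mathcal L)/2$. By Lemma 1 and scaling,

$$\|C_{2\gamma_nk'}(\mathcal L)\|_F=2\sqrt2\,\gamma_nz.$$

Suppose $\limsup\gamma_n<1$. Then (4.3) gives $K^-\ge2\gamma_nk'$ for large $n$. More clipping only reduces the norm, so $\psi=C_{K^-}(\ell)-\bar\ell$ satisfies

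$$\|\psi\|_2\le2\sqrt2\,\gamma_nz.\tag{A.9}$$

By (A.5) with $c=\bar\ell$, there is a design on which the two worst case error probabilities of any test sum to at least

$$1-\operatorname{TV}\{N(0,I),N(0,\operatorname{diag}e^\psi)\}-o(1).\tag{A.10}$$

(a) Take $\rho_0=\rho-d_n$ and $\rho_1=\rho+d_n$, where $d_n=O(1/m)$. For $V=V(\rho_0,\rho_1)$,

$$\|\log V-(V-I)\|_{(k)}\le C\|V-I\|\,\|V-I\|_{(k)}.$$

Together with (A.2) and (A.3), this gives $\|\mathcal L-2d_nH(\rho)\|_{(k)}\le Cd_n^2m\to0$. Since $k'\asymp k$, we conclude that $\limsup\gamma_n\le\gamma$. Also $\|\psi\|_\infty\le Cd_n\to0$.

Pass to a subsequence on which $\|\psi\|_2/\sqrt2\to d$. By (A.9), $d\le2\gamma z$. Under $N(0,I)$, the log likelihood ratio

$$\tfrac12\sum_i\{(1-e^{-\psi_i})Z_i^2-\psi_i\}$$

converges in law to $N(-d^2/2,d^2)$. The total variation distance therefore tends to $2\Phi(d/2)-1$. Applying (A.10) to the test $\{\bar\rho\ge\rho\}$ proves the bound.

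It remains to verify compatibility in the error model. Add constants to $b$ and $b'$ so that each sums to exactly $K^-$. Rescaling $(\beta,\sigma)$ under each hypothesis absorbs these constants. The entries of $b$ and $b'$ are still $O(d_n+k/n)=o(1)$.

Keep the columns from Lemma 3 random, and take the remaining columns to be independent $N(0,I)$. The matrices $A_j$ have bounded condition number. So every column covariance has a ratio of operator norm to trace that is $o(1/k)$. Rescale the columns so that each trace is $n$.

For any unit vector $v$, the Gaussian vector $Xv$ then has a covariance with trace $n$ and operator norm $o(n/k)$. Bernstein's inequality for weighted chi-square sums gives

$$P\{|\,\|Xv\|^2/n-1|>0.01\}\le 2e^{-kJ_n}$$

for some $J_n\to\infty$. Take a union bound over $1/4$-nets of the $3q$-sparse unit vectors, which have at most $(9p)^{3q}$ points in total. With probability tending to one, $X/\sqrt n$ has restricted isometry constant at most $0.02$ of order $3q$. This implies the restricted eigenvalue condition, and hence compatibility (Bickel, Ritov and Tsybakov, 2009, Lemma 4.1).

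By Markov's inequality, both distances in Lemma 3 are at most $\sqrt\eta$ with probability tending to one. Some realization therefore has all the required properties.

(b) Suppose $m$ is bounded along a subsequence. By (A.2), $\gamma_n\le C|\rho_1-\rho_0|m$. Choose fixed distinct values $\rho_0,\rho_1$ so close that $\gamma_n\le\min\{1/2,1/(4z)\}$.

Then $\|\psi\|_2\le1$ by (A.9). The Kullback–Leibler divergence $\frac12\sum_i(e^{\psi_i}-1-\psi_i)$ is at most $1/2$, so the distance in (A.10) is at most $1/2$. No test separates the two values consistently, and hence no estimator is uniformly consistent. ∎

### A.5 Proof of Theorem 4

Write $H=H(\rho)$ and $\delta^0=\sqrt2\,z/\|H\|_F$. By the Cauchy–Schwarz inequality, $\delta_n(\rho;\cdot)\ge\delta^0$. Clearly (ii) implies (i).

**(i) implies (iii).** For an efficient estimator and $d_n=\delta^0$, both probabilities in Theorem 3(a) tend to $\alpha$. Applying that theorem along subsequences shows that $\delta_n(\rho;k')/\delta^0\to1$.

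Let $Q$ be the corresponding optimizer, with $\operatorname{tr}(QH)=1$. Then $\|Q\|_F\|H\|_F\to1$ and $k\|Q\|\,\|H\|_F\to0$. The first limit implies

$$\big\|\,\|H\|_FQ-H/\|H\|_F\big\|_F\to0.$$

Let $P$ project onto the leading $\min(n,\lceil k^2\rceil)$ eigenvectors of $H$. Then

$$\|PH\|_F/\|H\|_F\le\lceil k^2\rceil^{1/2}\|H\|_F\|Q\|+o(1)\to0.$$

**(iii) implies (ii).** Under (iii), $H_1=(I-P)H$ satisfies $\|H_1\|_F\sim\|H\|_F$ and $k\|H_1\|=o(\|H\|_F)$. Using $H_1$, with its trace removed, in the definition of $\nu_k^*$ gives $\delta_n(\rho;k)\sim\delta^0$.

Let the true value be $\rho_n$, and take $t$ and $Q=Q(t)$ as in (A.8). Then $t-\rho=O(w)$. By (A.2), $\nu_k(Q)\sim\delta^0$ and $\operatorname{tr}(QH)\to1$.

The Cauchy–Schwarz inequality now forces $\|Q\|_F\sim1/\|H\|_F$ and $k\|Q\|=o(\delta^0)$. Also $1/m\asymp\delta^0$. So $\Delta$ and the remainder in (A.8) are $o_p(\delta^0)$ for both versions of the moments. Lyapunov's theorem applied to $\mathcal Z$ gives the stated limit. ∎

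### A.6 Proof of Proposition 2

Choose $X$ with $X'X=nI$ so that the sum of its first $q$ columns is an eigenvector of $M$ with eigenvalue one. Put $\beta_j=\lambda/16$ for $j\le q$, and $\beta_j=0$ otherwise. Then $M\mu=\mu$ and $\|\mu\|^2\asymp\sigma^2k$. Also $\|X'S(r)^2\mu\|_\infty\le n\lambda/4$ for all $r\in R$.

With probability tending to one, $\|X'M^iu\|_\infty\le2\sigma\sqrt{n\log p}/(1-a)$ for $i=0,1,2$. On this event, $\|X'S(r)^2Y\|_\infty\le n\lambda/2$ for all $r\in R$. By the Karush–Kuhn–Tucker conditions, every minimizer is zero and the residual is $Y$. The estimator $\tilde\beta=0$ satisfies Assumption 3 here.

Put $\tau=\|M\|_F^2/n$, $A_1=M$, $A_2=M^2-\tau I$ and $f_j(r)=Y'S(r)A_jS(r)Y$. After concentrating out $\sigma^2$, the Kelejian–Prucha criterion is proportional to

$$f_1(r)^2+f_2(r)^2/(1+\tau^2).$$

Both $A_j$ have zero trace and Frobenius norm at most $\|M\|_F$. Hence $u'S(r)A_jS(r)u=O_p(\sigma^2\|M\|_F^2)$. The cross term between $\mu$ and $u$ is $O_p(\sigma\|\mu\|)$. These bounds are uniform in $r$, since both terms are quadratic polynomials in $r$.

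As $\|M\|_F^2=o(k)$, the criterion is, uniformly on $R$,

$$\|\mu\|^4\Big[(1-r)^4\Big\{1+\frac{(1-\tau)^2}{1+\tau^2}\Big\}+o_p(1)\Big].$$

Its minimizer converges in probability to $a$. ∎
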